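\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\SEPH}{\operatorname{SEP}_{\mathrm H}}
\newcommand{\BEXT}{\operatorname{BEXT}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\ot}{\otimes}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wo}{\widehat\omega}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
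\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Fourth-Root Law for the Bosonic de Finetti Theorem\\ via Gaussian Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, at fixed accuracy, the local dimension in the bosonic de Finetti
theorem can be replaced by a spectral quantity of the state or of the test.
For every $\epsilon>0$ and every state $\rho_N$ on $\Sym^N(\C^d)$, there is a
mixture $\sigma$ of pure tensor squares such that
\[
 \rho_N^{(2)}=\sigma+X+Y,\qquad
 \norm X_1\le\epsilon,\qquad
 \norm Y_2\le C_\epsilon\,\frac{\log^2N}{N^2},
\]
with $C_\epsilon$ independent of $d$. Without the term $X$, the optimal
dimension-free rate is $N^{-1/2}$, by Jeronimo, Wu, and Xu (2026). The same
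method has two further consequences.
\begin{enumerate}
\item If $\rho_N^{(2)}$ has rank $R$, then $N\ge C_\epsilon R^{1/4}$ bosons
make it $\epsilon$-close to separable in trace distance. The known $\sqrt d$
threshold is the case of full rank.
\item Best Separable State for an explicit accepting operator $M$ can be
approximated to any fixed additive error in time
$\exp(\widetilde O(\norm M_2^{1/2}))$ times a polynomial in the input size.
For $M$ of rank $R$, the exponent is $\widetilde O(R^{1/4})$.
\end{enumerate}
The powers $N^{-2}$ and $R^{1/4}$ are optimal for $\epsilon<1/2$. The constants
$C_\epsilon$ are polynomial in $1/\epsilon$ and are not optimized. The proof
compresses the particles by Gaussian sketches, applies argmax rounding to the
compressed state, and decodes.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

A finite de Finetti theorem tells us how many bosons are needed before two of
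them look unentangled. Let $\rho_N$ be a state on $\Sym^N(\C^d)$, with $t$-site
marginal $\rho_N^{(t)}$. Write $[v]:=\lvert v\rangle\langle v\rvert$, and let
\[
 \SEPH^{(t)}:=\operatorname{conv}\{[v^{\ot t}]:v\in\C^d,\ \norm v=1\}
\]
be the set of Hartree mixtures. Christandl, K\"onig, Mitchison, and
Renner~\cite{CKMR07} showed that $N\gg d$ suffices in trace norm. Jeronimo, Wu,
and Xu~\cite[Theorems~3.1 and~6.1]{JWX26} lowered this to $N\gg\sqrt d$, and
removed the dimension altogether in Hilbert--Schmidt norm:
\begin{equation}\label{eq:known}
 \min_{\sigma\in\SEPH^{(2)}}\norm{\rho_N^{(2)}-\sigma}_1\le\frac{\sqrt{d-1}}{N-1},
 \qquad
 \min_{\sigma\in\SEPH^{(2)}}\norm{\rho_N^{(2)}-\sigma}_2\le\frac{8}{\sqrt{N-1}}.
\end{equation}

Both bounds are sharp up to constants, yet they do not meet. Consider a witness
$M$ with $\norm M_\infty\le1$ and $\norm M_2\le\Delta$; the value $\Delta=d$ is
always allowed. To fool $M$ to constant accuracy, the second bound asks for
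about $\Delta^2$ bosons. At $\Delta=d$ this is the fourth power of what the
first bound asks for. The mismatch raises a question about the meaning of
$\sqrt d$.
\begin{quote}
\emph{Is $\sqrt d$ a feature of the ambient one-particle space, or is it the
fourth root of the number of two-particle dimensions that the state, or the
test, actually uses?}
\end{quote}

Restricting to a subspace does not answer this. A witness of Hilbert--Schmidt
norm $\Delta$ can involve $\Delta^2$ modes equally, as
$\sum_{i\le\Delta^2}[e_i\ot e_i]$ does. Discarding the modes that $M$ barely
sees and applying the $\sqrt d$ theorem therefore asks for about $\Delta$
bosons, while the question is whether $\sqrt\Delta$ suffice.

Other recent work develops the subject in different directions.
Miyamoto~\cite{Miy26} extends the Hilbert--Schmidt theorem to logarithmically
many sites, and Zeiss and Berta~\cite{ZB26} determine the rates with and
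without PPT constraints at fixed dimension. For Best Separable State at fixed
accuracy, time $\exp(\widetilde O(\sqrt d))$ is achieved
in~\cite{BKS17,AHR26} with perfect completeness and in~\cite{JWX26} without it.
In terms of $\Delta$, the net method of Shi and Wu~\cite{SW15} has exponent
$\widetilde O(\Delta^2)$. See also Bernasconi and Malavolta~\cite{BM26} for
polynomial-time algorithms for related tensor and separability problems.

\subsection{Our results}

The answer is that the threshold is a fourth root. All statements hold for
every $d\ge2$, and $C$ denotes a universal constant.

\subsubsection{Witnesses of bounded Hilbert--Schmidt norm}

\begin{theorem}[Dimension-free de Finetti bound; cf.\ Theorem~\ref{thm:witness}]
\label{thm:intro-witness}
Let $\epsilon\in(0,1)$, $\Delta\ge1$, and
\[
 N\ge C\epsilon^{-12}\sqrt\Delta\,\log(e\Delta).
\]
For every bosonic state $\rho_N$ there is $\sigma\in\SEPH^{(2)}$ such that
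$\abs{\Tr M(\rho_N^{(2)}-\sigma)}\le\epsilon$ for all Hermitian $M$ with
$\norm M_\infty\le1$ and $\norm M_2\le\Delta$.
\end{theorem}

In primal form, a small allowance in trace norm raises the dimension-free
Hilbert--Schmidt rate to its fourth power, up to logarithms.

\begin{corollary}[Smoothed Hilbert--Schmidt rate]\label{cor:smooth}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that every bosonic
$\rho_N$ with $N\ge2$ satisfies $\rho_N^{(2)}=\sigma+X+Y$ with
\[
 \sigma\in\SEPH^{(2)},\qquad\norm X_1\le\epsilon,\qquad
 \norm Y_2\le C_\epsilon N^{-2}\log^2N.
\]
\end{corollary}

\subsubsection{Marginals of low rank}

Let $\Dtr$ denote half the trace-norm distance. When the marginal itself has
low rank, the logarithm disappears and higher marginals are controlled too.

\begin{theorem}[Fourth-root law; cf.\ Theorem~\ref{thm:rank}]
\label{thm:intro-rank}
Let $\epsilon\in(0,1)$ and $t\ge2$. If $\rho_N$ is bosonic,
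$\rank\rho_N^{(2)}\le R$, and $N\ge C(t/\epsilon^2)^{24}R^{1/4}$, then
$\Dtr(\rho_N^{(t)},\SEPH^{(t)})\le\epsilon$.
\end{theorem}

Since $R\le d^2$, this contains the threshold $N=O(\sqrt d)$ at fixed $t$ and
$\epsilon$. There is also a version with no rank assumption: a pair of bosons
can be far from separable only if its spectrum spreads over about $N^4$
dimensions.

\begin{corollary}[Spectral and entropic bounds]\label{cor:entropy}
Let $\rho_N$ be bosonic, and let $\rho_N^{(2)}$ have eigenvalues
$\mu_1\ge\mu_2\ge\cdots$ and von Neumann entropy $\mathrm S$. If
$\epsilon\in(0,1)$, $R\ge1$ is an integer, and
$N\ge C\epsilon^{-12}R^{1/4}\log(eR)$, then
\[
 \Dtr(\rho_N^{(2)},\SEPH^{(2)})\le\epsilon+\sum_{j>R}\mu_j .
\]
Consequently $\Dtr(\rho_N^{(2)},\SEPH^{(2)})\le\mathrm S/(4\log N)+o(1)$ as
$N\to\infty$, uniformly in $d$ and $\rho_N$.
\end{corollary}

\subsubsection{Best Separable State}

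For $M$ on $\cH_A\ot\cH_B$, let $h_{\SEP}(M)$ be its largest expectation in a
product state. Let $h_{\BEXT_{n,n}}(M)$ be its largest expectation in the
$A_1B_1$ marginal of a state on $\Sym^n\cH_A\ot\Sym^n\cH_B$.

\begin{theorem}[Best Separable State]\label{thm:bss}
Let $0\preceq M\preceq I$, $\norm M_2\le\Delta$, $\Delta\ge1$, and
$\epsilon\in(0,1)$. If $n\ge C\epsilon^{-12}\sqrt\Delta\log(e\Delta)$, then
\[
 h_{\SEP}(M)\le h_{\BEXT_{n,n}}(M)\le h_{\SEP}(M)+\epsilon .
\]
For explicitly given $M$, the value $h_{\SEP}(M)$ can be approximated
deterministically to additive error $\epsilon$ in time
$\exp(O_\epsilon(\sqrt\Delta\log^2(e\Delta)))$ times a polynomial in the input
size.
\end{theorem}

For example, the largest overlap of an $R$-dimensional subspace with a product
state can be approximated with exponent $\widetilde O_\epsilon(R^{1/4})$. The
same holds for the largest output eigenvalue of a channel with input dimension
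$R$, which equals $h_{\SEP}(VV^\dagger)$ for a Stinespring isometry $V$;
see~\cite{HM13}.

\paragraph{Optimality and limitations.}
Appendix~\ref{sec:lower} shows that the powers $\sqrt\Delta$, $N^{-2}$, and
$R^{1/4}$ in the de Finetti bounds are optimal for errors below $1/2$, and that
Bose symmetry cannot be weakened to exchangeability. We do not know whether the
logarithm in Theorem~\ref{thm:intro-witness} is needed. Our dependence on
$\epsilon$ and $t$ is much worse than in~\cite{JWX26}, and we do not improve the
running time when $\norm M_2$ is of order $d$.

\subsection{Technical overview}

\paragraph{Sketching.}
We compress particles by a Gaussian matrix $G:\C^d\to\C^s$ with $s$ of order
$\Delta$, as in the Johnson--Lindenstrauss lemma~\cite{JL84}. A sketched pair
has about $\Delta^2$ dimensions, enough to carry what the witness sees. Sketches
of semidefinite programs were studied by Bluhm and Stilck
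Fran\c ca~\cite{BS17}, with errors governed by trace norms. Here the sketch acts
on the state. Applying $G$ to many sites is a postselection, which biases both
$G$ and the remaining particles. The bias on the particles averages out exactly,
by Schur's lemma. The bias on $G$ is harmless because the state is a
holomorphic polynomial in $G$ of degree much less than $s$.

\paragraph{Rounding and decoding.}
The argmax estimate of~\cite{JWX26} condenses an $s$-dimensional space using
about $\sqrt s$ particles. As in their $t$-site theorem, we use it with a
symmetry test as a penalty. To bring the conclusion back to $\C^d$, we use
\emph{hybrid} sites, in which a particle is in superposition between its
sketched and original forms. A bounded decoder maps one form to the other, as
far as the witness can tell. Decoding with a side register is analogous to
quantum state merging~\cite{HOW07}.

\paragraph{Condensate and cloud.}
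The outcome is a decomposition of the marginal into states that consist of one
condensed mode and a cloud. The cloud may be large and entangled. We replace it
by a separable cloud with the same one-site density. The difficulty is that the
witness could detect the replacement even if it cannot detect the original.
Excluding this requires decoding against a side register that depends on the
outcome of the rounding, and hence on $G$. We use $k$ independent sketches and
a moment argument to show that a register of dimension $D$ cannot spoil most of
them when $k\gg\log D$. This step is the source of the logarithm.

\section{Preliminaries}

Throughout, $\cH=\C^d$, logarithms are natural, and $\lesssim$ hides a universal
constant. For a unit vector $v$, put $P_v^\perp:=I-[v]$. Identity operators on
spectator registers are omitted.

\subsection{The argmax estimate}

\begin{fact}[{\cite[Lemma~A.1]{JWX26}}]\label{fact:argmax}
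Let $0\ne\phi\in\Sym^n\cA\ot\Sym^m\cB$. Let unit vectors $x,y$ maximize the
modulus of $c:=\ip{x^{\ot n}\ot y^{\ot m}}{\phi}$, with phases chosen so that
$c>0$. Contracting $\phi$ with $x^{\ot(n-1)}\ot y^{\ot(m-1)}$ gives
$c\,x\ot y+\zeta$, where $\zeta\in x^\perp\ot y^\perp$ has all Schmidt
coefficients at most $c/\sqrt{nm}$.
\end{fact}

\subsection{Linear-algebra estimates}

For $X\succeq0$, define the residual trace
\[
 r(X):=\Tr X-\norm X_\infty=\min_{\norm v=1}\Tr(P_v^\perp X).
\]
It is concave and monotone. It satisfies $r(X_{AB})\le r(X_A)+r(X_B)$, because
$P^\perp_{x\ot y}\preceq P_x^\perp\ot I+I\ot P_y^\perp$. By the Eckart--Young
theorem, $r(BB^\dagger)^{1/2}$ is the Hilbert--Schmidt distance from $B$ to the
operators of rank at most one.

\begin{lemma}[Transfer between diagonal blocks]\label{lem:transfer}
Let $X\succeq0$ act on $\cA_0\oplus\cA_1$, with diagonal blocks $X^0,X^1$. Let
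$L:\cA_0\to\cY$ and $K:\cA_1\to\cY$ satisfy $\norm L_\infty\le1$ and
$\norm K_\infty^2\le2$, and let $\Theta:=(L,-K)$ be the row operator. For every
unit $v\in\cA_0$,
\[
 \Tr(LP_v^\perp X^0P_v^\perp L^\dagger)
 \le2\Tr(\Theta X\Theta^\dagger)+4r(X^1)+2\norm{P_v^\perp X^0P_v^\perp}_\infty .
\]
\end{lemma}

\begin{proof}
The left side is $\norm B_2^2$ for
\[
 B:=(LP_v^\perp,0)X^{1/2}=\Theta X^{1/2}+(0,K)X^{1/2}-(L[v],0)X^{1/2}.
\]
The last term has rank at most one, and the middle term is within
$\sqrt{2r(X^1)}$ of such an operator. So the squared singular values of $B$
after the first two sum to at most $2\Tr(\Theta X\Theta^\dagger)+4r(X^1)$. Each
of the first two is at most $\norm{P_v^\perp X^0P_v^\perp}_\infty$.
\end{proof}

\subsection{Condensate and cloud}

For a bosonic state $\omega$, write $\omega_j$ for its $j$-site marginal. Let
$\lambda$ be the top eigenvalue of $\omega_1$, with unit eigenvector $u$, and set
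\begin{equation}\label{eq:cloud}
 \Gamma:=P_u^\perp\omega_1P_u^\perp,\qquad
 \Xi:=P_{u\ot u}^\perp\,\omega_2\,P_{u\ot u}^\perp,\qquad
 \eta:=\norm{\omega_2-\omega_1\ot\omega_1}_2 .
\end{equation}
We call $u$ the condensate, and $\Gamma$ and $\Xi$ the one- and two-site clouds.
The next lemma is a form of the conditioning argument of~\cite{BRS11,BH13}. It
uses the POVM $\{[g]\}$, where $g$ is a standard complex Gaussian vector.

\begin{lemma}[Conditioning]\label{lem:pin}
Given a bosonic state on $2k$ sites, choose $j\in\{0,\dots,k-1\}$ uniformly and
measure $j$ sites with this POVM. The posterior state of the other sites
satisfies $\E\eta^2\le3/k$.
\end{lemma}

\begin{proof}
Consider one measurement on a bosonic state $\omega$. Put
$B:=\omega_2-\omega_1^{\ot2}$ and $B_g:=\Tr_1(([g]\ot I)B)$. The outcome has
density $w(g):=\ip g{\omega_1g}$, and the new one-site marginal is
$\omega_1+B_g/w(g)$. Its purity therefore increases in expectation by
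$\E_g[\norm{B_g}_2^2/w(g)]$, where $\E_g$ is the Gaussian average.

Expand $B=\sum_aA_a\ot F_a$ in an orthonormal Hermitian basis $(F_a)$. Each
$A_a$ is Hermitian and traceless, so Wick's formula gives
\[
 \E_g\norm{B_g}_2^2=\sum_a\Tr A_a^2=\eta^2,\qquad
 \E_g\bigl[w\norm{B_g}_2^2\bigr]
 =\sum_a\bigl(\Tr A_a^2+2\Tr(\omega_1A_a^2)\bigr)\le3\eta^2 .
\]
By Cauchy--Schwarz, the expected increase is at least $\eta^2/3$. The increases
over $k$ successive measurements sum to at most one.
\end{proof}

\begin{lemma}[Structure after conditioning]\label{lem:structure}
Every bosonic state $\omega$ on $k+1$ sites satisfies
\begin{gather}
 \norm\Gamma_\infty\le\sqrt\eta,\qquad
 \norm\Xi_\infty\le2\eta,\qquad
 \norm{\omega_2-\lambda^2[u^{\ot2}]-\Xi}_1\le4\eta,\label{eq:flat}\\
 \norm{\Tr_1(([u]\ot I)\omega_2)-\lambda\omega_1}_1\le\sqrt{\eta+1/k}.
 \label{eq:occupation}
\end{gather}
\end{lemma}

\begin{proof}
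Let $\lambda_2=\norm\Gamma_\infty$ be the second eigenvalue of $\omega_1$, with
eigenvector $u_2$. Evaluating $\omega_1^{\ot2}-\omega_2$ on the normalized
antisymmetric vector $u\wedge u_2$ gives
$\lambda_2^2\le\lambda\lambda_2\le\eta$. Hence
$B:=\omega_2-\lambda^2[u^{\ot2}]$ has
$\norm B_\infty\le\eta+\lambda\lambda_2\le2\eta$. With $v=u^{\ot2}$, we have
$\Xi=P_v^\perp BP_v^\perp$ and $B-\Xi=[v]B+P_v^\perp B[v]$. This
proves~\eqref{eq:flat}.

Let $\nu$ be the average of $[u]$ over $k$ of the sites. It has mean $\lambda$
and variance at most $\eta+1/k$. For a Hermitian contraction $A$ on the last
site, Cauchy--Schwarz gives
$\abs{\Tr(\omega\,(\nu-\lambda)\ot A)}\le\sqrt{\eta+1/k}$, which
is~\eqref{eq:occupation}.
\end{proof}

\section{Decoding a Gaussian sketch}

A \emph{sketch} is an $s\times d$ matrix $G$ of independent complex Gaussians
of variance $1/s$. We write $\gamma$ for the law of one or several independent
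sketches, and $\norm\Phi_\gamma^2:=\int\norm\Phi^2\,d\gamma$. A vector-valued
function $\Phi$ is \emph{admissible in $G$} if it is a polynomial of degree at
most $\ell$ in the entries of $G$, with no complex conjugates. It may have
arbitrary spectator registers.

Fix $\Delta\ge1$. We decode two kinds of linear maps.
\begin{itemize}
\item A \emph{one-site $\Delta$-map} is a contraction $L:\cH\ot\cX\to\cY$ with
$\Tr_{\cH}L^\dagger L\preceq\Delta I$.
\item A \emph{two-site $\Delta$-map} is a contraction $L:\cH\ot\cH\to\cY$ with
$\norm L_2\le\Delta$ such that both partial traces of $L^\dagger L$ are at most
$\Delta I$.
\end{itemize}

\begin{proposition}[Bounded decoders]\label{prop:decode}
Suppose that $\theta:=\ell^2/s^2+2\Delta/s\le1$.
\begin{enumerate}
\item[(a)] For a one-site $\Delta$-map $L$, there are operators
$K=K(G):\C^s\ot\cX\to\cY$ with $\norm K_\infty^2\le2$ such that
$\norm{(L-KG)\Phi}_\gamma^2\le2\theta\norm\Phi_\gamma^2$ for every admissible
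$\Phi$.
\item[(b)] For a two-site $\Delta$-map $L$, there are operators
$K=K(G_1,G_2):\C^s\ot\C^s\to\cY$ with $\norm K_\infty^2\le2$ such that
$\norm{(L-K(G_1\ot G_2))\Phi}_\gamma^2\le18\theta\norm\Phi_\gamma^2$ for every
$\Phi$ admissible in both sketches.
\end{enumerate}
\end{proposition}

We first compute the error of the linear decoder $LG^\dagger$, and then truncate
it.

\begin{lemma}[Error of the linear decoder]\label{lem:linear}
Let $\ell\le s$. There is a linear operator $J$ on admissible vectors, with
$\norm{J\Phi}_\gamma\le\ell\norm\Phi_\gamma$, such that for every linear
$L:\cH\ot\cX\to\cY$ and $D:=\Tr_{\cH}L^\dagger L$,
\begin{equation}\label{eq:linear}
 \norm{L(G^\dagger G-I)\Phi}_\gamma^2
 =s^{-2}\norm{LJ\Phi}_\gamma^2+s^{-1}\norm{D^{1/2}G\Phi}_\gamma^2 .
\end{equation}
Moreover, $\norm{G\Phi}_\gamma^2\le2\norm\Phi_\gamma^2$.
\end{lemma}

\begin{proof}
Put $\xi:=\sqrt s\,G$. On holomorphic polynomials, the adjoint of multiplication
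by $\xi_{ai}$ is $\partial_{ai}$. The commutation relation between the two
gives, for holomorphic $p_{ai}$ and $q$,
\begin{equation}\label{eq:fock}
 \Bigl\lVert\sum_{a,i}\bar\xi_{ai}p_{ai}-q\Bigr\rVert_\gamma^2
 =\Bigl\lVert\sum_{a,i}\partial_{ai}p_{ai}-q\Bigr\rVert_\gamma^2
 +\sum_{a,i}\norm{p_{ai}}_\gamma^2 .
\end{equation}
Write $\Phi=\sum_ie_i\ot\Phi_i$ and define
$(J\Phi)_i:=\sum_{a,j}\xi_{aj}\partial_{ai}\Phi_j$. This preserves degree. Since
$\sum_{a,i}\norm{\partial_{ai}p}_\gamma^2\le\ell\norm p_\gamma^2$ for admissible
$p$, Cauchy--Schwarz gives
\[
 \abs{\ip{\Phi'}{J\Phi}_\gamma}
 =\Bigl\lvert\sum_{a,i,j}\ip{\partial_{aj}\Phi'_i}{\partial_{ai}\Phi_j}_\gamma\Bigr\rvert
 \le\ell\norm{\Phi'}_\gamma\norm\Phi_\gamma
\]
for admissible $\Phi,\Phi'$. Now take $q=L\Phi$ and
$p_{ai}=s^{-1/2}L(e_i\ot(G\Phi)_a)$. Then
\[
 \sum_{a,i}\bar\xi_{ai}p_{ai}=LG^\dagger G\Phi,\qquad
 \sum_{a,i}\partial_{ai}p_{ai}=L\Phi+s^{-1}LJ\Phi,
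\]
and~\eqref{eq:fock} becomes~\eqref{eq:linear}. The same adjoint relation gives
$\norm{G\Phi}_\gamma^2=\norm\Phi_\gamma^2+s^{-1}\ip\Phi{J\Phi}_\gamma
\le2\norm\Phi_\gamma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
In case (a), let $\mathsf G=G$ and $\kappa=\sqrt\theta$. In case (b), let
$\mathsf G=G_1\ot G_2$ and $\kappa=3\sqrt\theta$. We claim that
\begin{equation}\label{eq:kappa}
 \norm{L(\mathsf G^\dagger\mathsf G-I)\Phi}_\gamma\le\kappa\norm\Phi_\gamma .
\end{equation}
Case (a) is immediate from Lemma~\ref{lem:linear}. For (b), put
$A_i:=G_i^\dagger G_i$ and $D:=\Tr_1L^\dagger L$. Both $L$ and
$(D/\Delta)^{1/2}$ are one-site $\Delta$-maps on the second site. So for $\Phi'$
admissible in $G_2$, case (a) of~\eqref{eq:kappa} gives
\[
 \norm{LA_2\Phi'}_\gamma\le2\norm{\Phi'}_\gamma,\qquad
 \norm{D^{1/2}A_2\Phi'}_\gamma\le2\sqrt\Delta\,\norm{\Phi'}_\gamma .
\]
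Apply~\eqref{eq:linear} in the variable $G_1$ to the map $LA_2$, and integrate
over $G_2$:
\[
 \norm{LA_2(A_1-I)\Phi}_\gamma^2
 =s^{-2}\norm{LA_2J\Phi}_\gamma^2+s^{-1}\norm{D^{1/2}A_2G_1\Phi}_\gamma^2
 \le4\theta\norm\Phi_\gamma^2 .
\]
Together with $\norm{L(A_2-I)\Phi}_\gamma\le\sqrt\theta\norm\Phi_\gamma$, this
proves~\eqref{eq:kappa}.

Let $\Pi$ be the spectral projector of $L\mathsf G^\dagger\mathsf GL^\dagger$
on $(2,\infty)$, and set $K:=(I-\Pi)L\mathsf G^\dagger$. Then
$\norm K_\infty^2\le2$. Let $\beta\le1$ be the supremum of
$\norm{\Pi L\Phi}_\gamma$ over admissible $\Phi$ with $\norm\Phi_\gamma\le1$.
For such $\Phi$, the vector $L^\dagger L\Phi$ is again admissible and of norm at
most one, so~\eqref{eq:kappa} gives
\[
 2\norm{\Pi L\Phi}_\gamma
 \le\norm{\Pi L\,\mathsf G^\dagger\mathsf G\,(L^\dagger L\Phi)}_\gamma
 \le\beta+\kappa .
\]
Hence $\beta\le\kappa$. Finally,
$L-K\mathsf G=\Pi L+(I-\Pi)L(I-\mathsf G^\dagger\mathsf G)$. The two terms have
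orthogonal ranges, so the squared error is at most
$2\kappa^2\norm\Phi_\gamma^2$.
\end{proof}

\section{A dimension-free decomposition of bosonic states}

Both de Finetti bounds come from one decomposition, whose clouds are nearly
annihilated by every fixed $\Delta$-map. We use the notation~\eqref{eq:cloud}.

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $0<\delta\le1/2$ and $\Delta\ge1$, let $k\ge\delta^{-4}$ be an integer, and
let $N\ge20k\delta^{-2}\sqrt\Delta$. For every bosonic $\rho_N$ there is a
random bosonic state $\omega$ on $k+1$ sites, with $\E\omega=\rho_N^{(k+1)}$,
such that:
\begin{enumerate}
\item[(i)] $\E\eta\le2\delta^2$;
\item[(ii)] $\E\Tr(L\Xi L^\dagger)\lesssim\delta$ for every two-site
$\Delta$-map $L$;
\item[(iii)] for every one-site $\Delta$-map $L$ on $\cH\ot\cX$, and every
subnormalized state $\tau$ on $\cX$ depending measurably on $\omega$,
\[
 \E\Tr\bigl(L(\Gamma\ot\tau)L^\dagger\bigr)
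 \lesssim\delta+\frac{\log(2\dim\cX)}k .
\]
\end{enumerate}
\end{theorem}

We build a sketched state, condense its sketched part by argmax rounding, and
then decode. Set
\[
 n:=\lceil4\delta^{-2}\sqrt\Delta\rceil,\qquad
 s:=\lceil\delta n^2\rceil,\qquad\ell:=2n .
\]
Then $4kn\le N$, $s/n^2\le2\delta$, $\ell/s\le\delta/2$, and
$\theta\le\delta^2$. Trace out all but $4kn$ sites. The conclusions are
preserved under mixtures, so we may assume that the state is a unit vector
$\psi\in\Sym^{4kn}\cH$.

\subsection{The sketched state}

Divide the sites into $k$ \emph{probe groups} of $n$ sites each, and $n$
\emph{blocks}. Each block has $k$ \emph{hybrid} sites and $2k$ \emph{plain}
sites. Take independent sketches $G=(G_1,\dots,G_k)$. Apply $G_i$ to every site
of the $i$th probe group, and apply
\[
 W_i:\cH\to\cH\oplus\C^s,\qquad v\mapsto v\oplus G_iv,
\]
to the $i$th hybrid site of every block. The result is a vector
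\[
 \Psi(G)\in(\Sym^n\C^s)^{\ot k}\ot\Sym^n\cB,\qquad
 \cB:=(\cH\oplus\C^s)^{\ot k}\ot\cH^{\ot2k},
\]
admissible in each $G_i$. Rescale it by a constant so that $\norm\Psi_\gamma=1$.
Sample $G$ from $\norm{\Psi(G)}^2d\gamma$, and let $\widehat\rho_G$ be the
normalized state of the first block. Thus, for any operator $O(G)$ on that
block,
\begin{equation}\label{eq:tilt}
 \E\Tr(O(G)\widehat\rho_G)=\ip\Psi{O\Psi}_\gamma .
\end{equation}
For $S\subseteq\{1,\dots,k\}$, let $\Pi_S$ project $\cB$ onto the subspace in
which exactly the hybrid sites in $S$ lie in the summand $\cH$.

\begin{lemma}[Sketching is unbiased]\label{lem:unbiased}
The plain marginal of $\E\widehat\rho_G$ is the $2k$-site marginal of $[\psi]$.
Moreover, $\sum_{\abs S<k/4}\E\Tr(\Pi_S\widehat\rho_G)\le36/k$.
\end{lemma}

\begin{proof}
The $\gamma$-average of any tensor product of the operators $I$,
$G_i^\dagger G_i$, and $I+G_i^\dagger G_i$ commutes with the diagonal action of
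the unitary group. By Schur's lemma, its compression to the symmetric subspace
is a scalar. Applying this to all sites other than the plain sites of the first
block proves the first claim.

Applying it to all sites shows that the law of $S$ does not depend on $\psi$, so
we may take $\psi=v^{\ot4kn}$. Put $x:=\norm{G_1v}^2$. The events $i\in S$ are
then independent, each of probability $a/(a+b)$, where
\[
 a=\int x^n(1+x)^{n-1}d\gamma,\qquad b=\int x^{n+1}(1+x)^{n-1}d\gamma .
\]
Since $\int x^{j+1}d\gamma=(1+j/s)\int x^jd\gamma$ and $2n\le s$, we have
$b\le2a$. So $\abs S$ has mean at least $k/3$ and variance at most $k/4$, and
Chebyshev's inequality applies.
\end{proof}

\subsection{Argmax rounding in the sketch}

For a state $\chi$ that includes the hybrid sites, let $\chi^0_{(i)}$ and
$\chi^1_{(i)}$ be the compressions of its $i$th hybrid marginal to $\cH$ and to
$\C^s$. Define $\chi^0_{(ij)}$ on $\cH\ot\cH$ and $\chi^1_{(ij)}$ on
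$\C^s\ot\C^s$ in the same way.

\begin{lemma}[Condensing the sketched particles]\label{lem:condense}
For each $G$ with $\Psi(G)\ne0$, the state $\widehat\rho_G$ is a mixture of pure
states $[y]$ over which $f(y):=\sum_{i=1}^kr([y]^1_{(i)})$ has mean at most
$2ks/n^2$.
\end{lemma}

\begin{proof}
By convex duality, the least possible mean is the supremum of
$\Tr(Z\widehat\rho_G)$ over Hermitian $Z$ satisfying $\ip y{Zy}\le f(y)$ for all
unit $y$. Fix such a $Z$.

Let $T_i$ project onto the antisymmetric subspace of $\C^s\ot\C^s$, acting on a
site of probe group $i$ and on the sketched summand of the $i$th hybrid site of
a block. Let $\overline T_i$ be its average over the $n^2$ choices of probe site
and block, and let $\overline Z$ be the average of $Z$ over the blocks. Both
sites tested by $T_i$ carry the same sketch, so symmetry of $\psi$ gives
$\overline T_i\Psi(G)=0$. Hence $\Tr(Z\widehat\rho_G)$ is at most the top
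eigenvalue $\mu$ of
\[
 \overline Z-4\sum_{i=1}^k\overline T_i
 \quad\text{on }(\Sym^n\C^s)^{\ot k}\ot\Sym^n\cB .
\]

Let $\phi$ be a top eigenvector. Choose unit vectors $x_1,\dots,x_k,y$ such that
$x_1^{\ot n}\ot\cdots\ot x_k^{\ot n}\ot y^{\ot n}$ has the largest possible
overlap $c>0$ with $\phi$. For each $i$, contract the other probe groups and
apply Fact~\ref{fact:argmax}. The contraction of $\phi$ down to one site of
group $i$ and one block is $c\,x_i\ot y+\zeta_i$, with
$\zeta_i\in x_i^\perp\ot y^\perp$. Since $\zeta_i$ has Schmidt rank at most $s$,
we have $\norm{\zeta_i}\le c\sqrt s/n$. Put
\[
 a_i:=\norm{T_i(x_i\ot y)}^2=\tfrac12\Tr\bigl(P_{x_i}^\perp[y]^1_{(i)}\bigr),
\]
so that $\ip y{Zy}\le f(y)\le2\sum_ia_i$. Pairing the eigenvalue equation with
the maximizing product vector gives
\[
 \mu=\ip y{Zy}-4\sum_i\Bigl(a_i+\frac{\ip{T_i(x_i\ot y)}{\zeta_i}}c\Bigr)
 \le\sum_i\Bigl(-2a_i+\frac{4\sqrt{sa_i}}n\Bigr)\le\frac{2ks}{n^2}.\qedhere
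\]
\end{proof}

We can now define $\omega$. Sample $G$, and then sample $y$ from the mixture in
Lemma~\ref{lem:condense}. By Carath\'eodory's theorem and measurable selection,
that mixture can be chosen measurably in $G$. Apply the measurement of
Lemma~\ref{lem:pin} to the plain sites of $y$. Let $\wo$ be the posterior state
of the hybrid sites and the last $k+1$ plain sites, and let $\omega$ be its
plain marginal.

Conditional on $G$, the mean of $\wo$ is a marginal of $\widehat\rho_G$. So
Lemma~\ref{lem:unbiased} gives $\E\omega=\rho_N^{(k+1)}$, and
Lemma~\ref{lem:pin} gives part (i). Concavity of $r$ gives
\begin{equation}\label{eq:condensed}
 \E\avg_ir(\wo^1_{(i)})\le2s/n^2\le4\delta .
\end{equation}

The vector $\Pi_S\Psi(G)$ is invariant under permutations of the plain sites of
the first block together with its hybrid sites in $S$. This linear condition
passes to $y$ and, for the retained sites, to the support of $\wo$. Let
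$\omega^S$ be the plain marginal of $\Pi_S\wo\Pi_S$. Then
\[
 \omega=\sum_S\omega^S,\qquad
 \wo^0_{(i)}=\sum_{S\ni i}\omega^S_1,\qquad
 \wo^0_{(ij)}=\sum_{S\ni i,j}\omega^S_2 .
\]
Put $\omega^{\mathrm{bad}}:=\sum_{\abs S<k/4}\omega^S$, so that
$\E\Tr\omega^{\mathrm{bad}}\le36/k$. Since $k\ge16$,
\begin{align}
 \wo^0_{(i)}&\preceq\omega_1\preceq4\avg_{i'}\wo^0_{(i')}+\omega_1^{\mathrm{bad}},
 \label{eq:sandwich1}\\
 \wo^0_{(ij)}&\preceq\omega_2\preceq32\avg_{i'\ne j'}\wo^0_{(i'j')}+\omega_2^{\mathrm{bad}}.
 \label{eq:sandwich2}
\end{align}

\subsection{Decoding with a dependent side register}

The state $\tau$ in part (iii) may depend on all the sketches, so
Proposition~\ref{prop:decode}(a) does not apply to it directly. Let $L$ be a
one-site $\Delta$-map with decoder $K$. On the $i$th hybrid site of the first
block and on $\cX$, set
\[
 \Theta_i:=(L,-K(G_i)),\qquad O_i:=\Theta_i^\dagger\Theta_i,\qquad
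 \overline O:=\avg_iO_i .
\]

\begin{lemma}[Most sketches decode correctly]\label{lem:side}
For $\tau$ as in Theorem~\ref{thm:decomp}(iii),
\[
 \E\Tr\bigl(\overline O(\wo\ot\tau)\bigr)\lesssim\delta+\frac{\log(2\dim\cX)}k .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e\in\cX$, and apply $O_{i_1},\dots,O_{i_p}$ successively to
$\Psi\ot e$. Each step multiplies $\norm\cdot_\gamma$ by at most
$\norm{\Theta_i}_\infty^2\le3$.

Suppose that the current index $i$ has not occurred before. The earlier
operators neither depend on $G_i$ nor act on hybrid site $i$. So the current
vector has the form $W_i\Phi$, where $\Phi$ is admissible in $G_i$ for every
value of the other sketches. By Proposition~\ref{prop:decode}(a),
\[
 \norm{O_iW_i\Phi}_\gamma\le\sqrt3\,\norm{(L-K(G_i)G_i)\Phi}_\gamma
 \le\sqrt{6\theta}\,\norm{W_i\Phi}_\gamma .
\]
For uniformly random indices, each step repeats an earlier index with
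conditional probability at most $p/k$. The triangle inequality therefore gives
$\norm{\overline O^{\,p}(\Psi\ot e)}_\gamma\le(\sqrt{6\theta}+3p/k)^p$.

Now use H\"older's inequality and $\tau\preceq I$, and then
apply~\eqref{eq:tilt} and sum over an orthonormal basis of $\cX$:
\[
 \E\Tr\bigl(\overline O(\wo\ot\tau)\bigr)
 \le\Bigl(\E\Tr\bigl(\overline O^{\,2p}(\wo\ot I)\bigr)\Bigr)^{1/(2p)}
 \le(\dim\cX)^{1/(2p)}\Bigl(\sqrt{6\theta}+\frac{3p}k\Bigr).
\]
Take $p=\lceil\log(2\dim\cX)\rceil$ and recall that $\theta\le\delta^2$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
It remains to prove (ii) and (iii).

For (ii), fix $i\ne j$. Let $X$ be the compression of the marginal of $\wo$ on
hybrid sites $i,j$ to $(\cH\ot\cH)\oplus(\C^s\ot\C^s)$, and let
$\Theta=(L,-K(G_i,G_j))$. Write $\Psi=(W_i\ot W_j)\Phi$, where $\Phi$ is
admissible and $\norm\Phi_\gamma\le1$. By~\eqref{eq:tilt} and
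Proposition~\ref{prop:decode}(b), $\E\Tr(\Theta X\Theta^\dagger)\le18\theta$.
Apply Lemma~\ref{lem:transfer} with $v=u^{\ot2}$. The left half
of~\eqref{eq:sandwich2} and the properties of $r$ give
\[
 \Tr(LP_v^\perp\wo^0_{(ij)}P_v^\perp L^\dagger)
 \le2\Tr(\Theta X\Theta^\dagger)+4r(\wo^1_{(i)})+4r(\wo^1_{(j)})+2\norm\Xi_\infty .
\]
Average over $i\ne j$ and take expectations. The right half
of~\eqref{eq:sandwich2}, with~\eqref{eq:flat} and~\eqref{eq:condensed}, yields
\[
 \E\Tr(L\Xi L^\dagger)\le32\,(36\theta+32\delta+4\E\eta)+36/k\lesssim\delta .
\]

For (iii), let $z$ be a purification of $\tau$, so that $\norm z\le1$. Apply
Lemma~\ref{lem:transfer} with $v=u$ to the $i$th hybrid marginal of $\wo$ and
the maps $x\mapsto L(x\ot z)$ and $x'\mapsto K(G_i)(x'\ot z)$. By the left half
of~\eqref{eq:sandwich1},
\[
 \Tr\bigl(L(P_u^\perp\wo^0_{(i)}P_u^\perp\ot\tau)L^\dagger\bigr)
 \le2\Tr\bigl(O_i(\wo\ot\tau)\bigr)+4r(\wo^1_{(i)})+2\norm\Gamma_\infty .
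\]
Average over $i$, take expectations, and use the right half
of~\eqref{eq:sandwich1}. The three terms are bounded by Lemma~\ref{lem:side},
by~\eqref{eq:condensed}, and by $\E\norm\Gamma_\infty\le\sqrt{\E\eta}\le2\delta$.
The bad part adds at most $36/k$.
\end{proof}

\section{De Finetti upper bounds}

Let $M$ be Hermitian on $\Sym^2\cH$, extended by zero to $\cH\ot\cH$, with
$\norm M_\infty\le1$ and $\norm M_2\le\Delta$. As in~\cite[Sec.~6]{JWX26}, we
split $\cH$ into a head and a tail, but we take the split from the witness:
\begin{equation}\label{eq:head}
\begin{gathered}
 D:=\Tr_1M^2=\Tr_2M^2,\qquad P:=\mathbf 1_{(\Delta,\infty)}(D),\qquad Q:=I-P,\\
 L:=M(Q\ot Q),\qquad \Pi:=I-Q\ot Q .
\end{gathered}
\end{equation}
Since $\Tr D\le\Delta^2$, we have $\rank P\le\Delta$, so $P$ is a one-site
$\Delta$-map with $\cX=\C$. Both partial traces of $L^\dagger L$ are at most
$QDQ\preceq\Delta I$, so $L$ is a two-site $\Delta$-map. The decomposition of
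Theorem~\ref{thm:decomp} therefore satisfies
\begin{equation}\label{eq:two-costs}
 \E\Tr(P\Gamma)\lesssim\delta,\qquad\E\Tr(L\Xi L^\dagger)\lesssim\delta .
\end{equation}

\subsection{Witnesses of bounded Hilbert--Schmidt norm}

\begin{theorem}\label{thm:witness}
Let $0<\delta\le1/2$, $\Delta\ge1$, and
$N\ge40\delta^{-6}\sqrt\Delta\log(e\Delta)$. For every bosonic $\rho_N$ there is
$\sigma\in\SEPH^{(2)}$ such that
$\abs{\Tr M(\rho_N^{(2)}-\sigma)}\lesssim\sqrt\delta$ for all $M$ as above.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:decomp} with $k=\lceil\delta^{-4}\log(e\Delta)\rceil$.

\medskip\noindent\emph{The Hartree mixture.}
Diagonalize $\omega_1=\sum_j\lambda_j[u_j]$ with $u_1=u$. Let $\sigma_\omega$ be
the average of $[y^{\ot2}]$ over the unit vectors
$y=\sum_j\sqrt{\lambda_j}e^{\mathrm i\vartheta_j}u_j$ with independent uniform
phases. Writing $u_i\vee u_j:=(u_i\ot u_j+u_j\ot u_i)/\sqrt2$, we have
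\[
 \sigma_\omega=\sum_j\lambda_j^2[u_j^{\ot2}]+\sum_{i<j}2\lambda_i\lambda_j[u_i\vee u_j].
\]
Set $\sigma:=\E\sigma_\omega$, which does not depend on $M$. The formula shows
that $\sigma_\omega$ has one-site marginal $\omega_1$, and that
\begin{equation}\label{eq:replacement}
 \Tr_1(([u]\ot I)\sigma_\omega)=\lambda\omega_1,\qquad
 0\preceq\Xi':=\sigma_\omega-\lambda^2[u^{\ot2}]
 \preceq4\Pi_+(\Gamma\ot\omega_1)\Pi_+,
\end{equation}
where $\Pi_+$ projects onto $\Sym^2\cH$.

Put $B:=\omega_2-\sigma_\omega$. By~\eqref{eq:flat}, $B$ is within $4\eta$ of
$\Xi-\Xi'$ in trace norm. Since $M=\Pi M\Pi+L+L^\dagger\Pi$ and $L\Pi_+=L$,
Cauchy--Schwarz gives
\begin{equation}\label{eq:roadmap}
 \abs{\Tr(MB)}\le\norm{\Pi B\Pi}_1+8\eta+2\sqrt{\Tr(L\Xi L^\dagger)}
 +4\sqrt{\Tr\bigl(L(\Gamma\ot\omega_1)L^\dagger\bigr)} .
\end{equation}
The two middle terms have mean $O(\sqrt\delta)$, by
Theorem~\ref{thm:decomp}(i) and~\eqref{eq:two-costs}. We bound the other two.

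\medskip\noindent\emph{Pairs that meet the head.}
Let $U$ be the swap. On symmetric vectors, $\Pi=(I+U(I\ot Q))(P\ot I)$. Hence
$\norm{\Pi B\Pi}_1\le4\norm{(P\ot I)B(P\ot I)}_1$. For
$\chi\in\{\omega_2,\sigma_\omega\}$, we have
$\norm{(PP_u^\perp\ot I)\chi^{1/2}}_2^2=\Tr(P\Gamma)$, and so
\[
 \norm{(P\ot I)\chi(P\ot I)-(P[u]\ot I)\chi([u]P\ot I)}_1\le2\sqrt{\Tr(P\Gamma)} .
\]
By~\eqref{eq:occupation} and~\eqref{eq:replacement},
$\norm{([u]\ot I)B([u]\ot I)}_1\le\sqrt{\eta+1/k}$. Therefore
\[
 \E\norm{\Pi B\Pi}_1\le16\,\E\sqrt{\Tr(P\Gamma)}+4\,\E\sqrt{\eta+1/k}\lesssim\sqrt\delta .
\]

\medskip\noindent\emph{The replacement cloud.}
Let $P':=\mathbf 1_{(\delta,\infty)}(D)$ and $Q':=I-P'$. Then
$\rank P'\le\Delta^2/\delta$ and
$\omega_1\preceq2P'\omega_1P'+2Q'\omega_1Q'$. Since $\Gamma\preceq I$,
\[
 \Tr\bigl(L(\Gamma\ot Q'\omega_1Q')L^\dagger\bigr)\le\Tr(QDQ\,Q'\omega_1Q')\le\delta .
\]
If $P'\ne0$, apply Theorem~\ref{thm:decomp}(iii) to the restriction of $L$ to
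$\cH\ot P'\cH$, with $\tau=P'\omega_1P'$. In either case,
\[
 \E\Tr\bigl(L(\Gamma\ot\omega_1)L^\dagger\bigr)
 \lesssim\delta+\frac{\log(2\Delta^2/\delta)}k\lesssim\delta .
\]
Taking expectations in~\eqref{eq:roadmap} completes the proof, because
$\E B=\rho_N^{(2)}-\sigma$.
\end{proof}

Theorem~\ref{thm:intro-witness} follows by taking $\delta$ to be a small multiple
of $\epsilon^2$. A witness on $\cH\ot\cH$ may first be compressed to
$\Sym^2\cH$, which increases neither norm.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The dual of the norm $\max\{\norm M_\infty,\norm M_2/\Delta\}$ is
$B\mapsto\min_{B=X+Y}(\norm X_1+\Delta\norm Y_2)$. Apply
Theorem~\ref{thm:intro-witness} with $\Delta=c_\epsilon N^2/\log^2N$, where
$c_\epsilon$ is a small multiple of $\epsilon^{24}$. If this $\Delta$ is less
than one, the claim holds with $X=0$ and $C_\epsilon=2/c_\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
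Take $\sigma$ from Theorem~\ref{thm:intro-witness} with $\Delta=\sqrt R$. Let
$\rho'$ be the truncation of $\rho_N^{(2)}$ to its $R$ largest eigenvalues, and
let $M$ project onto the positive part of $\rho'-\sigma$. Then $\rank M\le R$,
and
\[
 \Dtr(\rho_N^{(2)},\sigma)=\Tr(\rho_N^{(2)}-\sigma)_+
 \le\Tr M(\rho'-\sigma)+\sum_{j>R}\mu_j\le\epsilon+\sum_{j>R}\mu_j,
\]
where the last step uses $\rho'\preceq\rho_N^{(2)}$. Since $\mu_j\le1/j$, the
sum is at most $\mathrm S/\log R$. Choose $\epsilon=1/\log N$ and the largest
permitted $R$, which is $N^{4-o(1)}$. This proves the entropic bound when
$\mathrm S\le4\log N$, and otherwise the bound is trivial.
\end{proof}

\subsection{Marginals of low rank}

If the marginal has low rank, the clouds have little mass and need not be
replaced. No side register is used, so no logarithm appears.

\begin{theorem}\label{thm:rank}
Let $0<\delta\le1/2$, $2\le t\le\delta^{-4}$, and $N\ge40\delta^{-6}R^{1/4}$. If
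$\rho_N$ is bosonic and $\rank\rho_N^{(2)}\le R$, then
$\Dtr(\rho_N^{(t)},\SEPH^{(t)})\lesssim\sqrt t\,\delta^{1/8}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:decomp} with $\Delta=\sqrt R$ and
$k=\lceil\delta^{-4}\rceil$. Use~\eqref{eq:head} with $M$ the support projector
of $\rho_N^{(2)}$. Almost surely $\omega_2$ is supported on the range of $M$,
so~\eqref{eq:flat} gives $\Tr((I-M)\Xi)\le4\eta$. Writing
$Q\ot Q=L+(I-M)(Q\ot Q)$ and using Cauchy--Schwarz,
\[
 \Tr((Q\ot Q)\Xi)\le\sqrt{\Tr(L\Xi L^\dagger)}+2\sqrt\eta .
\]
On the complementary subspace, \eqref{eq:flat} gives
\begin{align*}
 \Tr(\Pi\Xi)\le2\Tr((P\ot I)\Xi)
 &\le2\bigl(\Tr(P\omega_1)-\lambda^2\norm{Pu}^2+4\eta\bigr)\\
 &\le2\Tr(P\Gamma)+2\lambda(1-\lambda)+8\eta .
\end{align*}
The two left sides add up to $\Tr\Xi\ge1-\lambda^2-\eta$. Hence
\[
 (1-\lambda)^2\le\sqrt{\Tr(L\Xi L^\dagger)}+2\Tr(P\Gamma)+2\sqrt\eta+9\eta ,
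\]
and~\eqref{eq:two-costs} gives $\E(1-\lambda)\lesssim\delta^{1/4}$. By a union
bound, $\ip{u^{\ot t}}{\omega_tu^{\ot t}}\ge1-t(1-\lambda)$, so
$\Dtr(\omega_t,[u^{\ot t}])\le\sqrt{t(1-\lambda)}$. Thus $\E[u^{\ot t}]$ is the
required Hartree mixture.
\end{proof}

Theorem~\ref{thm:intro-rank} follows by taking $\delta$ to be a small multiple of
$(\epsilon^2/t)^4$.

\section{Application to Best Separable State}

\begin{proof}[Proof of Theorem~\ref{thm:bss}]
The lower bound holds because product states have tensor-power extensions. For
the upper bound we use the label-bundling construction
of~\cite[Lemma~6.6 and Fact~6.7]{JWX26}. It provides an isometry
$V:\cH_A\ot\cH_B\to\Sym^2(\cH_A\oplus\cH_B)$ with two properties. First, for
$M\succeq0$, the largest expectation of $VMV^\dagger$ in a Hartree mixture is
$\frac12h_{\SEP}(M)$. Second, for every $\rho$ feasible for $h_{\BEXT_{n,n}}$,
some bosonic state on $2n$ sites satisfies
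$V^\dagger\rho_{2n}^{(2)}V=\frac n{2n-1}\rho$. The witness $VMV^\dagger$ has the
same norms as $M$, so Theorem~\ref{thm:intro-witness} with accuracy $\epsilon/2$
gives
\[
 \tfrac12\Tr(M\rho)\le\Tr\bigl(VMV^\dagger\rho_{2n}^{(2)}\bigr)
 \le\tfrac12h_{\SEP}(M)+\tfrac\epsilon2 .
\]

For the algorithm, we first reduce the local dimensions. Let $P_A$ and $P_B$ be
the spectral projectors of $\Tr_BM^2$ and $\Tr_AM^2$ above thresholds in
$[\epsilon^2/2,\epsilon^2]$. Place each threshold in a spectral gap of width
$\Omega(\epsilon^2/(\dim\cH_A+\dim\cH_B))$, so that the projectors can be
computed accurately in polynomial time. Both have rank at most
$2\Delta^2/\epsilon^2$. For unit vectors $x,y$,
\[
 \norm{M(x\ot y-P_Ax\ot P_By)}\le2\epsilon .
\]
Since $M\succeq0$, compressing $M$ by $P_A\ot P_B$ changes $h_{\SEP}$ by at most
$4\epsilon$; if either projector vanishes, we output zero. For the compressed
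operator, $h_{\BEXT_{n,n}}$ is the top eigenvalue of its average over the $n^2$
pairs $A_iB_j$. This is an explicit matrix of dimension at most
$(2\Delta^2/\epsilon^2)^{2n}$. Computing that eigenvalue and rescaling
$\epsilon$ gives the stated running time.
\end{proof}

\appendix

\section{Lower bounds}\label{sec:lower}

The extremal example is the purified antisymmetric state, a member of the family
used in~\cite{CKMR07,JWX26}. We only record its parameters.

\begin{proposition}[Optimality of the exponents]
For every $N\ge2$ there are a bosonic state $\rho_N$ and a projector $M$ of rank
$\binom N2^2$ such that $\Tr(M\rho_N^{(2)})=1$ and $h_{\SEP}(M)\le1/2$.
\end{proposition}

\begin{proof}
Let $a$ be a unit vector in $\bigwedge^N\C^N$. After pairing corresponding
factors, $a\ot a$ lies in $\Sym^N(\C^N\ot\C^N)$. Let $\Pi_-$ project onto
$\bigwedge^2\C^N$, and let $M=\Pi_-\ot\Pi_-$. The two-site marginal of
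$[a\ot a]$ is supported on the range of $M$. Consider a product state whose two
sites have reduced states $\alpha,\beta$ on their first factors. Since
$M\preceq\Pi_-\ot I$, its value is at most $\frac12(1-\Tr(\alpha\beta))\le\frac12$.
\end{proof}

Here $\norm M_2<N^2/2$ and $\rank\rho_N^{(2)}<N^4/4$, while the error is at least
$1/2$. So Theorems~\ref{thm:intro-witness} and~\ref{thm:intro-rank} require
$N=\Omega(\sqrt\Delta)$ and $N=\Omega(R^{1/4})$ when $\epsilon<1/2$. Taking
$N=2n$ gives the same lower bound on the level in Theorem~\ref{thm:bss}. Any
decomposition as in Corollary~\ref{cor:smooth} must have
$\norm Y_2\ge(\frac12-\epsilon)/\binom N2$.

Finally, $[a]$ itself is exchangeable. Its two-site marginal has rank
$\binom N2$ and is at trace distance at least $1/2$ from every separable state.
The fourth-root law therefore fails without Bose symmetry.

\end{document}
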